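\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bbm,parskip,hyperref}
\usepackage[shortlabels]{enumitem}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\bf Critical resolutions for the level sets of the empirical lens depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The level sets of the empirical lens depth are known to be consistent in Hausdorff distance. We find the resolutions at which they also recover topology and boundary measure. We work in $\R^d$, $d\ge2$, at a regular level, for a positive continuous density that is $O(|x|^{-2d})$. As $\varepsilon\to0$, the $\varepsilon$-neighbourhood of the empirical set is homeomorphic to the population set with probability tending to one if $\varepsilon\ge C/n$, and this is false if $\varepsilon\le c/n$. For spherically symmetric laws whose level set is a ball we compute the limiting probability. The critical value of $n\varepsilon$ is then the half space depth divided by the slope of the lens depth. For the boundary measure the scale is different: the perimeter mollified with bandwidth $h\to0$ is consistent if and only if $n^2h\to\infty$. Without smoothing, the perimeter has an explicit and strictly larger limit, and the number of components is asymptotic in probability to a positive constant times $n^{2d-2}$.
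\end{abstract}

\section{Introduction}

Since the half space depth \cite{tukey}, the level sets of depth functions have been used to describe the shape of a distribution. The lens depth \cite{liu} is well suited to this purpose, because it depends only on pairwise distances. For the same reason it can be defined on any metric space, see \cite{weighted,geenens}.

Cholaquidis, Fraiman and Moreno \cite{cfm} studied the plug-in estimators of its level sets and of their boundaries, and obtained their consistency in Hausdorff distance. Related limit theorems for local depths are in \cite{francisci}. In set estimation one often asks for more, namely the topology of the set \cite{bmt,ccl} and the measure of its boundary \cite{cfr}. For the half space depth, whose level sets are convex, both follow from Hausdorff convergence when the limit has interior points (see \cite{brunel} for rates). The level sets of the lens depth need not be convex. General reconstruction theorems such as \cite{ccl} enlarge the estimator by more than its Hausdorff error, for which the natural bound here is of order $n^{-1/2}$. We know of no published result on the lens depth that goes below this scale, or that shows that some enlargement is necessary.

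To be precise, let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an iid sample of a random vector $X\in\R^d$ with law $P_X$. The lens of $y$ and $z$ is the intersection of closed balls $A(y,z)=B(y,|y-z|)\cap B(z,|y-z|)$. Put $f_x(y,z)=\I_{A(y,z)}(x)$ and
$$\LD(x)=\E f_x(X_1,X_2),\qquad \widehat{\LD}_n(x)=\binom n2^{-1}\sum_{i<j}f_x(X_i,X_j).$$
We compare $L=\{\LD\ge\lambda\}$ with $L_n=\{\widehat{\LD}_n\ge\lambda\}$. For $d\ge2$, a positive continuous density with polynomial decay, and any fixed regular level $\lambda$, we determine how far the consistency results of \cite{cfm} can be strengthened.

The critical enlargement for the topology is of order $n^{-1}$. The last obstruction is a Poisson number of observations that are isolated points of $L_n$. We bound the critical constant on both sides, and find it exactly when $P_X$ is spherically symmetric and $L$ is a ball. The critical bandwidth for the boundary measure is of order $n^{-2}$. At that scale we prove a law of large numbers for local statistics of $\partial L_n$, which also gives the exact asymptotics of the perimeter and of the number of components of $L_n$.

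Several ingredients of the proofs have precedents. Poisson limits for $U$-statistics go back to \cite{sb}. Local limit theorems are obtained in \cite{pp} by isolating a sum of independent terms. Counting components in moving balls is an idea of \cite{ns}. Mean perimeters of level sets of fields with jumps are computed in \cite{bd}, for Poisson shot noise.

Section \ref{prel} contains the assumptions and the results that we quote. Section \ref{top} deals with the topology, and Section \ref{per} with the boundary measure and the number of components. Section \ref{gauss} treats the Gaussian law. The proofs are collected in the Appendix.

\section{Preliminaries}\label{prel}

We write $B(E,\varepsilon)=\{x:d(x,E)\le\varepsilon\}$, $\beta_0(E)$ for the number of connected components of $E$, and $\Hd$ for surface measure. The half space depth is $\HD(x)=\min_{|\theta|=1}\PP(\ip{X-x}{\theta}\le0)$. The letters $c,C$ denote positive constants that do not depend on $n$. We make two assumptions throughout.
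\begin{itemize}
\item[(A1)] $d\ge2$, and $P_X$ has a continuous density $p$ with $0<p(y)\le C(1+|y|)^{-2d}$.
\item[(A2)] $0<\lambda<\sup\LD$, and $\nabla\LD\ne0$ on $\Gamma=\{\LD=\lambda\}$.
\end{itemize}
The function $\LD$ vanishes at infinity and is $C^1$ by Lemma \ref{one} below. So $L$ is a compact $C^1$ manifold with boundary $\Gamma$. Put
$$\delta=\binom n2^{-1},\quad N=\widehat{\LD}_n/\delta,\quad k=\lceil\lambda/\delta\rceil,\quad \sigma_n=\frac1{\delta\sqrt n},\quad r_n=n^{-4/5}.$$
Then $N$ is integer valued and $L_n=\{N\ge k\}$. Let $g_x(y)=\E f_x(y,X)$, and let $H(x,\rho)$ be the number of sample lenses whose boundary meets $B(x,\rho)$.

The relation $x\in A(y,z)$ consists of two quadratic inequalities, so it defines Vapnik--Chervonenkis classes. By \cite[Theorem 2.14.9]{vw} and the representation of a $U$-statistic as an average of iid means \cite{hoeffding}, both
\begin{equation}\label{vc}
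\sqrt n\,\sup_x|\widehat{\LD}_n(x)-\LD(x)|\quad\text{and}\quad \frac1{\sqrt n}\sup_{x,y}\Big|\sum_{j}f_x(y,X_j)-ng_x(y)\Big|
\end{equation}
exceed $t$ with probability at most $Ce^{-ct^2}$.

A point $y$ outside a closed set $E$ is \textit{critical} for $E$ if it lies in the convex hull of its nearest points in $E$. Then $d(y,E)$ is a \textit{critical value}. We will use the isotopy lemma, see \cite{grove,ccl}.

\begin{theorem}[Grove, (1993)]\label{iso}
If a compact set $E\subset\R^d$ has no critical value in $[\varepsilon,\varepsilon']\subset(0,\infty)$, then $B(E,\varepsilon)$ and $B(E,\varepsilon')$ are homeomorphic.
\end{theorem}

The density of lens boundaries at $x$ with inner unit normal $\theta$, and its total mass, are
\begin{gather*}
q_x(\theta)=2\int_0^\infty r^{2d-2}p(x+r\theta)\int_{\{|\omega|=1,\ \ip\theta\omega\le-1/2\}}p(x+r\theta+r\omega)\,d\omega\,dr,\\
\tau(x)=\int_{S^{d-1}}q_x(\theta)\,d\theta.
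\end{gather*}
Let $D(\theta,t,\kappa)=\{u:t+\ip\theta u\ge\kappa(|u|^2-t^2)\}$. This is a ball if $\kappa>0$ and a half space if $\kappa=0$.

\begin{lemma}\label{one}
Assume (A1), fix $R>0$, and let $x$ range over a compact set.
\begin{enumerate}[(i)]
\item For all $y$ and $\rho\le1$, the probability $\pi_\rho(x,y)$ that one of the two spheres defining $A(y,X)$ meets $B(x,\rho)$ is at most $C\rho(1+|x-y|^{-1})$.
\item $\E H(x,R\delta)^{d+1}\le C$.
\item Let $x_n\to x$, $\rho_n\to0$, and let $E_n$ be the event that $\partial A(X_1,X_2)$ meets $B(x_n,R\rho_n)$. On $E_n$, up to an event of probability $o(\rho_n)$, the set $\rho_n^{-1}(A(X_1,X_2)-x_n)$ agrees in $B(0,R)$ with some $D(\theta,t,\kappa)$. The law of $(\theta,t,\kappa)$ on $E_n$, divided by $\rho_n$, converges weakly to $q_x(\theta)d\theta\,dt$ on $\{|t|\le R,\ \kappa=0\}$. Two such events with different limits $x$ occur together with probability $o(\rho_n)$.
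\item $\LD$ is $C^1$ and $\nabla\LD(x)=\int\theta q_x(\theta)d\theta$. In particular $|\nabla\LD|<\tau$.
\end{enumerate}
\end{lemma}

\section{Recovering the topology}\label{top}

For $b\ge0$ define
$$\mu(b)=2\int_\Gamma p(x)\Big(\frac{\HD(x)}{|\nabla\LD(x)|}-b\Big)_+d\Hd(x).$$
It is positive exactly when $b<b_*:=\max_\Gamma \HD/|\nabla\LD|$, and $b_*>0$.

\begin{theorem}\label{main}
Assume (A1) and (A2). Let $0\le\varepsilon_n\to0$, and let $Q_n$ be the probability that $B(L_n,\varepsilon_n)$ is homeomorphic to $L$.
\begin{enumerate}[(a)]
\item If $n\varepsilon_n\to b\in[0,\infty)$, then $\limsup Q_n\le e^{-\mu(b)}$.
\item If $\liminf n\varepsilon_n>2/\min_\Gamma|\nabla\LD|$, then $Q_n\to1$.
\item If $P_X$ is spherically symmetric, $L$ is a ball, and $n\varepsilon_n\to b\in(0,\infty)$, then $Q_n\to e^{-\mu(b)}$.
\end{enumerate}
\end{theorem}

Passing to subsequences gives a sharp threshold.

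\begin{corollary}
Assume (A1) and (A2), that $P_X$ is spherically symmetric, and that $L$ is a ball. For $\varepsilon_n\to0$, we have $Q_n\to1$ if and only if $\liminf n\varepsilon_n\ge b_*$.
\end{corollary}

The half space depth appears for the following reason. An observation $X_i$ belongs to all the $n-1$ closed lenses that it generates. A small displacement of the point leaves a fraction of them that is asymptotically at least $\HD(X_i)$. The next two lemmas describe this jump and count the observations at which it affects $L_n$.

\begin{lemma}\label{shape}
Let $1/n\le\rho_n\to0$. There are events $\mathcal G_n$ with $\PP(\mathcal G_n)\to1$ such that the following hold along any sequence of samples in $\mathcal G_n$.
\begin{enumerate}[(i)]
\item For $\rho\in\{1/n,\rho_n\}$ and each $T$, uniformly in $v\in\partial L_n$ and $|u|\le T\rho$,
$$|N(v+u)-N(v)-\delta^{-1}\ip{\nabla\LD(v)}u|\le n+o(n^2\rho).$$
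In particular $N-k=O(n)$ on $\partial L_n$.
\item If $x_n\to x\in\Gamma$ and $N(x_n)-k=O(n)$, then $(N(x_n+u/n)-N(x_n))/n$ converges, uniformly for bounded $u$, to
$$\begin{cases}\frac12\ip{\nabla\LD(x)}u&\text{if }n\,d(x_n,\mathcal X_n)\to\infty,\\[2pt] \frac12\ip{\nabla\LD(x)}u-\PP(\ip{X-x}u<0)&\text{if }x_n\in\mathcal X_n.\end{cases}$$
\end{enumerate}
\end{lemma}

\begin{lemma}\label{pois}
Let $\nu=2p(x)|\nabla\LD(x)|^{-1}d\Hd(x)\,da$ on $\Gamma\times\R$. If $E\subset\R^d\times\R$ is a bounded Borel set with $\nu(\partial E)=0$, the number of points $(X_i,(N(X_i)-k)/n)$ in $E$ converges in law to a Poisson variable with mean $\nu(E)$.
\end{lemma}

\section{Boundary measure and number of components}\label{per}

Let $K$ be a smooth probability density supported in $B(0,1)$, and $K_h=h^{-d}K(\cdot/h)$. As in De Giorgi's definition of perimeter \cite{degiorgi}, put $\Per_h(E)=\int|\nabla(\I_E*K_h)|$.

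\begin{theorem}\label{smooth}
Assume (A1) and (A2), and let $0<h_n\to0$. Then $\Per_{h_n}(L_n)\to\Hd(\Gamma)$ in probability if and only if $n^2h_n\to\infty$.
\end{theorem}

To describe $L_n$ itself, take a Poisson process on $S^{d-1}\times\R$ with intensity $q_x(\theta)d\theta\,dt$, and let
$$\zeta_x(u)=\sum_{(\theta,t)}\big(\I\{t+\ip\theta u\ge0\}-\I\{t\ge0\}\big).$$
We call the lexicographic minimum of a compact set its \textit{first point}. Let $\gamma(x)$ be the expected number of bounded components of the sets $\{\zeta_x\ge j\}$, summed over $j\in\mathbb Z$, whose first point is in $B(0,1)$, divided by the volume of that ball.

\begin{theorem}\label{raw}
Assume (A1) and (A2). Then $\gamma$ is positive and bounded on $\Gamma$, and, in probability,
\begin{gather*}
\Hd(\partial L_n)\to\int_\Gamma\frac{\tau}{|\nabla\LD|}\,d\Hd>\Hd(\Gamma),\\
\binom n2^{1-d}\beta_0(L_n)\to\int_\Gamma\frac{\gamma}{|\nabla\LD|}\,d\Hd.
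\end{gather*}
\end{theorem}

Both theorems follow from one law of large numbers. Fix $R$. The \textit{configuration} $\CC_n(x)$ is the family of sets $\delta^{-1}(A(X_i,X_j)-x)\cap B(0,R)$, taken over the lenses whose boundary meets $B(x,R\delta)$. Let $\CC_x$ be the corresponding family of Poisson half spaces, those with $|t|\le R$. A configuration $\CC$ defines the field $\zeta(u)=\sum_{D\in\CC}(\I_D(u)-\I_D(0))$ on $B(0,R)$. For $\CC_n(x)$ this is $N(x+\delta u)-N(x)$. A function of $\CC$ is \textit{regular} if its restriction to finite families of sets $D(\theta,t,\kappa)$ is continuous in the parameters at almost every family of half spaces.

\begin{definition}
Let $\Psi(j,\CC)\ge0$ be regular for each $j\in\mathbb Z$, and put
$$\Psi_n(x)=\Psi(N(x)-k,\CC_n(x)),\qquad\psi(x)=\sum_j\E\Psi(j,\CC_x).$$
We call $\Psi$ \textit{admissible} if each truncation $\Psi\I\{\#\CC<H_0\}$ is bounded and vanishes for large $|j|$, and if for every compact $W$
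$$\lim_{H_0\to\infty}\limsup_n\sup_{x\in W}\sigma_n\E[\Psi_n(x);H(x,R\delta)\ge H_0]=0.$$
\end{definition}

\begin{lemma}\label{lln}
If $\Psi$ is admissible and $\Psi_n(x)=0$ whenever $B(x,R\delta)$ misses $\partial L_n$, then
$$\frac1\delta\int_{\R^d}\Psi_n(x)\,dx\to\int_\Gamma\frac{\psi}{|\nabla\LD|}\,d\Hd\quad\text{in probability.}$$
\end{lemma}

\section{An example: the Gaussian law}\label{gauss}

Let $X$ be standard normal. We have $A(X_1,X_2)=M+A(-Y,Y)$, where $M=(X_1+X_2)/2$ and $Y=(X_1-X_2)/2$ are independent. Given $Y$ and a unit vector $e$, the function $r\mapsto\PP(re-M\in A(-Y,Y)\mid Y)$ is even, log-concave, analytic and not constant. Its derivative is therefore negative for $r>0$. Hence $\LD(x)=\ell(|x|)$ with $\ell'<0$ on $(0,\infty)$, and all our results apply at every level $\lambda=\ell(r)$, $r>0$. If $p_d$ is the density of $|X|$ and $F$ the standard normal distribution function, then for $\varepsilon_n=b/n$, $b>0$,
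$$Q_n\to\exp\Big\{-2p_d(r)\Big(\frac{F(-r)}{|\ell'(r)|}-b\Big)_+\Big\}.$$

\section*{Appendix}

We use two devices repeatedly. First, a $U$-statistic with kernel $w$ is the average, over all orderings of the sample, of the \textit{decoupled} statistic $n'^{-2}\sum_{i,j\le n'}w(Y_i,Z_j)$. Here $n'=\lfloor n/2\rfloor$ and the $Y_i,Z_j$ are distinct sample points. By Jensen's inequality, bounds on the expectation of a convex function pass from the decoupled statistic to the $U$-statistic.

Second, we cover $\Gamma$ by finitely many open \textit{cylinders}. In each one $\partial_e\LD\ge c$ for the unit vector $e$ along the axis, and $\LD-\lambda$ is bounded away from zero, with opposite signs, on the two ends. The line over a point $w$ of the base meets $\Gamma$ at a single point $x(w)$, and
\begin{equation}\label{jac}
dw/\partial_e\LD(x(w))=d\Hd/|\nabla\LD|.
\end{equation}

\textit{Proof of Lemma \ref{one}}

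(i) The sphere centred at $y$ meets $B(x,\rho)$ only if $X$ lies in a spherical shell of thickness $2\rho$. This has probability $O(\rho)$, since the integrals of $(1+|z|)^{-2d}$ over spheres are uniformly bounded. The sphere centred at $X$ meets the ball only if $\big||X-x|-|X-y|\big|\le\rho$. Multiplying by $|X-x|+|X-y|$, we see that $X$ is then within $C\rho(1+|X|)/|x-y|$ of the bisector of $x$ and $y$. Summing over dyadic annuli gives the bound $C\rho/|x-y|$.

(ii) Put $\pi=\pi_{R\delta}(x,X)$. By (i), $\E\pi\le C\delta$ and $\E\pi^{d+1}\le C\delta^d$. For independent nonnegative variables, Rosenthal's inequality says that $\E(\sum\xi_i)^m\le C[(\sum\E\xi_i)^m+\sum\E\xi_i^m]$. Applied in each of the two decoupled samples, it gives
$$\E H(x,R\delta)^{d+1}\le C\big[(n^2\E\pi)^{d+1}+n^{d+2}\E\pi^{d+1}+n^2\E\pi\big]\le C.$$

(iii) Write $X_1=x_n+r\theta$ and $X_2=X_1+(r+\rho_nt)\omega$ with $|\theta|=|\omega|=1$. The sphere centred at $X_1$ meets $B(x_n,R\rho_n)$ exactly when $|t|\le R$, and its rescaled ball is $D(\theta,t,\rho_n/2r)$. The density of $(r,\theta,t,\omega)$, divided by $\rho_n$, is at most $C(1+r)^{-2}$ and tends to $r^{2d-2}p(x+r\theta)p(x+r\theta+r\omega)$. For fixed parameters and large $n$, the small ball lies inside the ball centred at $X_2$ if $\ip\theta\omega<-1/2$, and outside it if $\ip\theta\omega>-1/2$. For almost all parameters, neither limiting sphere contains a given $x'\ne x$. Dominated convergence and the symmetry between $X_1$ and $X_2$ give (iii).

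(iv) By (iii), $(\LD(x+\rho u)-\LD(x))/\rho\to\int\ip\theta uq_x(\theta)d\theta$. Moreover $q$ is positive and jointly continuous. \QEDB

\textit{Proof of Lemma \ref{shape}}

Consider the grid points $x\in n^{-2}\mathbb Z^d\cap B(\Gamma,1)$. Let $N_x$ be the function $N$ computed without the observations in $B(x,r_n)$. We claim that for fixed $T,\eta>0$ and $1/n\le\rho\to0$, with probability at least $1-C\exp(-cn^{1/5})$,
\begin{equation}\label{flat}
|N_x(x+u)-N_x(x)-\delta^{-1}\ip{\nabla\LD(x)}u|\le\eta n^2\rho
\end{equation}
for all grid points $x$ and all $|u|\le T\rho$.

Let $w$ be a symmetric indicator kernel with $\E w\le C\rho$ and $w_1(y):=\E w(y,X)\le\pi:=C\rho/r_n$ for all $y$. By Bernstein's inequality, $\sum_jw_1(Z_j)$ is within $\eta n\rho$ of its mean, except with probability $2\exp(-cn\rho/\pi)\le2\exp(-c'n^{1/5})$. Given the $Z_j$, the variables $\xi_i=\sum_jw(Y_i,Z_j)$ are iid with mean $\sum_jw_1(Z_j)$. Conditioning instead on $Y_i$ shows that $\PP(\xi_i>2n\pi)\le e^{-cn\pi}$, and $n\pi\ge cn^{4/5}$. So we may truncate the $\xi_i$ at $2n\pi$; by Markov's inequality the effect on their conditional mean is also negligible. A second use of Bernstein's inequality puts $\sum_i\xi_i$ within $\eta n^2\rho$ of its conditional mean, with the same exceptional probability. Using the convex function $s\mapsto(|s-\E w|-C\eta\rho)_+$, we conclude that the $U$-statistic of $w$ is within $C\eta\rho$ of $\E w$ with probability at least $1-C\exp(-cn^{1/5})$.

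Apply this, for $u$ in an $\eta\rho$-net, to three kernels: $f_{x+u}(1-f_x)$, $f_x(1-f_{x+u})$, and the indicator that the lens boundary meets $B(x+u,\eta\rho)$. Each is set to zero when an argument lies in $B(x,r_n)$, so Lemma \ref{one}(i) gives the required bounds. This deletion changes the means by $o(\rho)$. The first two means thus differ by $\ip{\nabla\LD(x)}u+o(\rho)$. The third is $O(\eta\rho)$, and its kernel controls the oscillation between net points. A union bound proves \eqref{flat}, after renaming $\eta$.

Let $\mathcal G_n$ be the event on which the following hold.
\begin{itemize}
\item Both quantities in \eqref{vc} are at most $\log n$.
\item The set $B(\Gamma,n^{-9/20})$ contains at most $n^{3/5}$ observations, and they are more than $2r_n$ apart.
\item Inequality \eqref{flat} holds for both values of $\rho$, with $T=T_n\to\infty$ and $\eta=\eta_n\to0$ slowly enough.
\end{itemize}
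The expected number of close pairs is $O(n^{2-9/20}r_n^d)=O(n^{-1/20})$, so $\PP(\mathcal G_n)\to1$.

The points $v$ and $x_n$ of the statement are within $Cn^{-1/2}\log n$ of $\Gamma$. For the nearest grid point $x'$, the difference $N-N_{x'}$ is therefore zero or a single function $\sum_{j\ne i}f_\cdot(X_i,X_j)$. This function takes values in $[0,n]$, which proves (i). It also equals $ng_\cdot(X_i)+o(n)$. If $n|x_n-X_i|\to\infty$, Lemma \ref{one}(i) shows that it varies by $o(n)$ on $B(x_n,T/n)$. This gives the first case of (ii). For the second, note that $g_y(y)=1$ and
$$g_{y+u}(y)=\PP\big(\ip{X-y}u\ge|u|^2/2,\ |X-y|\ge|u|\big),$$
and that the one-dimensional projections of $X$ have uniformly bounded densities. \QEDB

\textit{Proof of Lemma \ref{pois}}

Let $\nu_n$ be the image of $nP_X$ under $x\mapsto(x,(N(x)-k)/n)$. We first show that $\nu_n\{|a|\le T\}$ is bounded in every $L^m$. Choose $m_0$ so that, with probability $1-O(n^{-m})$, no ball of radius $r_n$ around a grid point contains more than $m_0$ observations. This is possible because $nr_n^d\le n^{-3/5}$. By \eqref{flat}, in each cylinder $N(x+se)-N(x)\ge cn^2s$ for $s\in[C_1/n,2C_1/n]$, if $C_1$ is large. Adding such increments extends this to all $s\ge C_1/n$. So $\{|N-k|\le Tn\}$ meets each line of a cylinder in a set of diameter $O(1/n)$, and by \eqref{vc} it lies in the union of the cylinders. Thus $\nu_n\{|a|\le T\}\le C$ with probability $1-O(n^{-m})$, while it is always at most $n$.

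On $\mathcal G_n$ each line of a cylinder meets $\partial L_n$. The lines that pass within $r_n$ of an observation in $B(\Gamma,n^{-9/20})$ have base measure $O(n^{3/5}r_n^{d-1})\to0$. On the other lines the first case of Lemma \ref{shape}(ii) applies. By \eqref{jac}, $\nu_n\to\nu$ vaguely, in probability.

Now let $N'$ and $\nu_n'$ be computed without $X_1,\dots,X_m$. The same conclusions hold for $\nu_n'$, because changing the sample size by $m$ changes $k$ by $O(n)$, and $\nu$ is invariant under shifts of $a$. By \eqref{vc}, outside an event of probability $o(n^{-m})$,
$$N(X_i)=N'(X_i)+n\sum_{j\le m}g_{X_i}(X_j)+O(n^{2/3}),\qquad i\le m.$$
The $m$th factorial moment measure of our point process therefore integrates a continuous compactly supported $F$ to
$$\E\int F\Big(\big(x_i,\ a_i+\textstyle\sum_{j\le m}g_{x_i}(x_j)\big)_{i\le m}\Big)\,d(\nu_n')^{\otimes m}+o(1).$$
The shifts are bounded, and continuous off the diagonals $\{x_i=x_j\}$, which are $\nu^{\otimes m}$-null. By the $L^m$ bounds and shift invariance, the limit is $\int F\,d\nu^{\otimes m}$. Hence the factorial moments of the count in $E$ tend to $\nu(E)^m$. \QEDB

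\textit{Proof of Theorem \ref{main}}

We work on $\mathcal G_n$, with $\rho_n=\max(\varepsilon_n,1/n)$. Put $a_i=(N(X_i)-k)/n$.

(a) Fix $\eta>0$ and suppose that some $X_i\in B(\Gamma,1)$ satisfies
\begin{equation}\label{isol}
0\le a_i\le\HD(X_i)-b|\nabla\LD(X_i)|-\eta.
\end{equation}
Then $X_i\in L_n$. By Lemma \ref{shape}(ii), for large $n$ we have $N(X_i+u/n)<k$ whenever $0<|u|\le2b+c\eta$. So $B(X_i,\varepsilon_n)$ is a component of $B(L_n,\varepsilon_n)$. The finitely many components of $L$ are at positive distance from each other, each contains a fixed ball included in $L_n$, and $B(L_n,\varepsilon_n)\subset B(L,o(1))$. Hence $\beta_0(B(L_n,\varepsilon_n))>\beta_0(L)$. By Lemma \ref{pois} and the continuity of $\HD$, the probability that no observation satisfies \eqref{isol} has a limit, and this limit tends to $e^{-\mu(b)}$ as $\eta\to0$.

(b) Let $d(y,L_n)=\varepsilon_n$, let $v$ be any nearest point in $L_n$, and let $e=\nabla\LD(v)/|\nabla\LD(v)|$. For $0<s<1$ we have $N(y+s\varepsilon_ne)<k\le N(v)$. Letting $s\to1$ in Lemma \ref{shape}(i),
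$$\ip{v-y}e\ge\varepsilon_n-\frac2{n|\nabla\LD(v)|}-o(\varepsilon_n)\ge c\varepsilon_n.$$
Choose a smooth vector field $V$ that is within $c/2$ of $\nabla\LD/|\nabla\LD|$ near $\Gamma$. Then $\ip{v-y}{V(y)}>0$ for all such $y$ and $v$. By compactness this persists for points near $y$ and their nearest points. So $d(\cdot,L_n)$ is strictly decreasing along the flow of $V$ near every point where it equals $\varepsilon_n$.

The flow identifies a fixed neighbourhood of $\Gamma$ with $\Gamma\times[-s_1,s_1]$. Outside the interior of this neighbourhood, $B(L_n,\varepsilon_n)$ agrees with $L$ for large $n$. Each flow line crosses the level $\varepsilon_n$ exactly once, so the crossing time is a continuous function on $\Gamma$. Reparametrizing the flow lines gives the homeomorphism.

(c) Take the centre of symmetry as origin. Then $\Gamma$ is a sphere of some radius $r$, on which $\HD=F(-r)$ and $|\nabla\LD|=2\beta$ are constant. Here $F$ is the distribution function of a coordinate of $X$, which is $C^1$. Suppose that no $a_i$ lies in $[-\eta,(F(-r)-2b\beta)_++\eta]$. By Lemma \ref{pois}, the limiting probability of this event tends to $e^{-\mu(b)}$ as $\eta\to0$. Fix $b'>\max(b,1/\beta)$. By (a), (b) and Theorem \ref{iso}, it is enough to show that, for large $n$, $L_n$ then has no critical value in $[\varepsilon_n,b'/n]$.

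Otherwise take such critical points $y_n$, with nearest points $v_n$. Along a subsequence, either $n\,d(v_n,\mathcal X_n)\to\infty$ and we put $x_n=v_n$, or there is an observation $x_n$ within $O(1/n)$ of $v_n$. In both cases $N(x_n)-k=O(n)$. Along a further subsequence, $x_n\to x\in\Gamma$, $(N(x_n)-k)/n\to a$ and $n(y_n-x_n)\to y$, and the distance functions of $n(L_n-x_n)$ converge locally uniformly to that of a closed set $S$. By Carath\'eodory's theorem each $y_n$ is a convex combination of $d+1$ nearest points. So $y$ is critical for $S$, with $d(y,S)\ge b$.

In the first case $S$ is a half space, which has no critical point. In the second, write $u=(u',u_d)$, where $u_d$ is the coordinate along $\nabla\LD(x)$, which points to the centre. By Lemma \ref{shape}(ii), $(N(x_n+u/n)-k)/n$ tends to
$$\phi(u)=a+\beta u_d-F(-ru_d/|u|)\quad(u\ne0),\qquad\phi(0)=a.$$
Away from $0$, $\phi$ is $C^1$ with $\partial_d\phi\ge\beta$, and on the axis it jumps upwards across $0$. Let $S_0$ be the closure of $\{u\ne0:\phi(u)>0\}$. Then $S_0\subset S\subset S_0\cup\{0\}$, and $S_0$ is stable under increasing $u_d$. A nearest point $v\in S_0$ of $y$ therefore has $v_d\ge y_d$. The inequality is strict if $v\ne0$, since $v-y$ is then a positive multiple of $\nabla\phi(v)$.

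Consequently, when $y$ is written as a convex combination of nearest points, the origin has positive weight, $y_d>0$, and $0\in S\setminus S_0$. Since $\phi(u)\le a+\beta|u|$, the relation $0\in S$ forces $a\ge0$. The relation $0\notin S_0$ forces $a<F(-r)$. So $S_0$ lies in $\{u_d\ge s_0\}$ and contains $(0,s_0)$, where $s_0=(F(-r)-a)/\beta>0$.

On $\{u_d>0\}$ the function $\phi$ decreases with $|u'|$. Hence every nearest point satisfies $|v'|\le|y'|$, for otherwise $(y',v_d)\in S_0$ would be nearer. As the origin has positive weight, $y'=0$. Therefore $y=(0,s_0/2)$, and $b\le s_0/2$. This means that $0\le a\le F(-r)-2b\beta$, contrary to the assumption on the $a_i$. \QEDB

\bigskip

The results of Section \ref{per} need two auxiliary lemmas. Let $I_n(x)$ be the indicator that $B(x,r_n)$ contains no observation.

\begin{lemma}\label{llt}
(i) $\PP(N(x)=j\mid X_1,\dots,X_{2d+2})\le C/\sigma_n$, uniformly in $j$, in the conditioning values, and in $x$ in a compact set.

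(ii) Let $m\in\{1,2\}$. For $l\le m$, let $x_{n,l}\to x_l$, with distinct limits. Let $\Phi_l$ be bounded and regular, and let $j_{n,l}$ be integers with $(j_{n,l}-\E N(x_{n,l}))/\sigma_n\to z_l$. Then
$$\sigma_n^m\,\E\prod_{l\le m}\Phi_l(\CC_n(x_{n,l}))\,I_n(x_{n,l})\,\I\{N(x_{n,l})=j_{n,l}\}\to\varphi(z)\prod_{l\le m}\E\Phi_l(\CC_{x_l}),$$
where $\varphi$ is the centred normal density with covariances $4\,\mathrm{Cov}(g_{x_l}(X),g_{x_{l'}}(X))$. For $m=1$ the factor $I_n$ can be omitted.
\end{lemma}

\textit{Proof of Lemma \ref{llt}}

\textit{Step 1. No nontrivial combination of $g_{x_1},g_{x_2}$ is constant off $\{x_1,x_2\}$.} The function $g_x$ is continuous off $x$. As $r\downarrow0$, $g_x(x+r\theta)$ tends to $\PP(\ip{X-x}\theta\le0)$, and for $r>0$ it is strictly larger. So $g_x$ is not constant. If a combination with two nonzero coefficients were constant, each $g_{x_l}$ would have a limit at $x_l$. Every hyperplane through $x_1$ or $x_2$ would then halve $P_X$, which is impossible since $p>0$.

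\textit{Step 2. Characteristic functions.} Let $\mathbf N,\mathbf f,\mathbf g$ be the vectors with entries $N(x_{n,l}),f_{x_{n,l}},g_{x_{n,l}}$. Either let $\Phi=\prod_l\Phi_l(\CC_n(x_{n,l}))I_n(x_{n,l})$, or let $\Phi=1$ and freeze at most $2d+2$ observations at arbitrary positions. We claim that
\begin{equation}\label{cf}
|\E\,\Phi e^{\mathrm i\ip t{\mathbf N}}|\le C\exp\{-c\min(n,n^3|t|^2)\},\qquad t\in[-\pi,\pi]^m.
\end{equation}
It suffices to prove this along a subsequence of any given sequence of data with $n\to\infty$. So assume $t\to t^*$ and $t/|t|\to v$. Put
$$\alpha(y)=\E\exp\{\mathrm i\ip t{\mathbf f(y+\rho e,X)-\mathbf f(y,X)}\}-1.$$
We look for a unit vector $e$, a ball $U$ whose fourfold enlargement contains no $x_l$, and $\chi\in C_c^\infty(U)$, such that for small $\rho$ and large $n$
\begin{equation}\label{alpha}
\sup_U|\alpha|\le C|t|\rho,\qquad\Big|\int\chi\alpha\Big|\ge c|t|\rho.
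\end{equation}
The first bound holds for any such $U$: by Lemma \ref{one}(i), the increment of $\mathbf f$ is nonzero with probability $O(\rho)$.

Suppose $t^*=0$. The function $G=\sum_lv_lg_{x_l}$ is continuous and not constant on the connected set $\R^d\setminus\{x_1,x_m\}$. So we can choose $U,\chi,e$ with $\int G\,\partial_e\chi\ne0$. Since $\alpha(y)=\mathrm i\ip t{\mathbf g(y+\rho e)-\mathbf g(y)}+O(|t|^2\rho)$, moving the difference onto $\chi$ gives \eqref{alpha}.

Suppose instead that, say, $t^*_1\ne0$. Choose $y_0,z_0$ with $|y_0-x_1|=|y_0-z_0|>|z_0-x_1|>0$, so near $x_1$ that $x_2\notin A(y_0,z_0)$. Near $(y_0,z_0)$ the second entry of $\mathbf f$ vanishes and the first is $\I\{|y-x_{n,1}|\le|y-z|\}$. Take $e$ parallel to $z_0-x_1$, a small ball $U$ around $y_0$, and $\chi\ge0$ equal to $1$ near $y_0$. The values of $X$ near $z_0$ then give $-\mathrm{Re}\int\chi\alpha\ge c(1-\cos t_1)\rho$, which proves \eqref{alpha}.

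Now let $s=\min(1,n|t|)$ and $\rho=\eta s/(n|t|)$, and define
$$F(y)=\exp\Big\{\mathrm i\sum_j\ip t{\mathbf f(y,X_j)}\Big\},\qquad J=\int\chi(y)\big(F(y+\rho e)\overline{F(y)}-1\big)\,dy.$$
By \eqref{alpha}, $\E J=\int\chi((1+\alpha)^n-1)=n\int\chi\alpha+O(\eta^2s^2)$. For a small fixed $\eta$ this has modulus at least $cs$. For every $z$, the function $f_x(\cdot,z)$ changes value only across a hyperplane and a sphere. So changing or freezing one observation changes $J$ by $O(|t|\rho)=O(s/n)$. By McDiarmid's inequality, $|J|\ge cs$ except with probability $Ce^{-cn}$.

The lens of two points of $U$ stays away from the $x_l$. In particular, $F$ on $U$ depends only on the observations outside $U$. Let $V$ be the set of $y\in U$ such that $\partial A(y,X_j)$ meets some $B(x_{n,l},R\delta)$ for some $X_j\notin U$. When $\Phi=1$, take $V=\emptyset$ instead. Where $\Phi\ne0$, Lemma \ref{one}(i) gives $P_X(V)\le Cn\delta/r_n\to0$.

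Condition on the indices and positions of the observations outside $U$, and then on those in $V$. This determines $\Phi$. The remaining unfrozen observations are iid with law $P_X(\cdot\mid U\setminus V)$. On $\{\Phi\ne0\}$ there are at least $cn$ of them, except with probability $Ce^{-cn}$. They enter $\mathbf N$ additively, so each contributes to the conditional characteristic function a factor $\bar F$, the mean of $F$ under this law. The variance of $F$ under the same law is $1-|\bar F|^2$, and $|F-\bar F|\le2s$ on $U$. Hence
$$cs^2\le|J|^2\le C\int_U|F-\bar F|^2\le C(1-|\bar F|^2)+Cs^2P_X(V).$$
So $|\bar F|\le1-cs^2$, and \eqref{cf} follows. Integrating it over $t$ proves (i).

\textit{Step 3. The joint limit.} By Hoeffding's projection, $Z_n=(\mathbf N-\E\mathbf N)/\sigma_n$ converges in law to $\varphi$, which is nondegenerate by Step 1. The same is true given finitely many observations, since these change $Z_n$ by $O(n^{-1/2})$.

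Discard the pairs with a member in some $B(x_{n,l},r_n)$; with probability tending to one there are none. Mark each remaining pair whose lens boundary meets $B(x_{n,l},R\delta)$ by $(l,\theta,t,\kappa)$, as in Lemma \ref{one}(iii). Consider the factorial moments of these marks, weighted by a positive bounded continuous function of $Z_n$. A connected family of pairs on $m'\ge3$ indices contains a spanning tree, so it contributes $O(n^{m'}\delta(\delta/r_n)^{m'-2})=O(n^{-1/5})$. Only disjoint pairs remain. For them, Lemma \ref{one}(iii) gives the Poisson factorial moments multiplied by the Gaussian expectation of the weight. Thus $Z_n$ and the configurations converge jointly to independent limits.

It follows that $\E\,\Phi e^{\mathrm i\ip u{Z_n}}$ converges for each $u$ to the characteristic function of $\varphi$ times $\prod_l\E\Phi_l(\CC_{x_l})$. By \eqref{cf}, the convergence also holds in $L^1([-\pi\sigma_n,\pi\sigma_n]^m)$. Fourier inversion gives (ii). For $m=1$, the choices $\Phi=1$ and $\Phi=I_n$ have the same limit, so $I_n$ can be omitted. \QEDB

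\begin{lemma}\label{tail}
Let $\Pi$ be an affine subspace of positive dimension, with orthonormal coordinates, and let $j\ge1$. Let $Y$ be the number of components of $\Pi\cap\{N\ge j\}$ with first point in $B(x,R\delta)$. Let $Y'=\delta^{1-d}\Hd(\partial\{N\ge j\}\cap B(x,R\delta))$ and $H=H(x,R\delta)$. Then $Y+Y'\le CH^d$, and for $H_0\ge1$
$$\E[Y+Y';H\ge H_0]\le C/(\sigma_nH_0)+Cn^{-3},$$
uniformly in $\Pi$, in $j$, and in $x$ in a compact set.
\end{lemma}

\textit{Proof of Lemma \ref{tail}}

The set $\Pi\cap\{N\ge j\}$ is compact and semialgebraic, so it has finitely many components. Let $v$ be the first point of one of them. Then $N<j$ at all nearby points of $\Pi$ that precede $v$. If $m(v)$ lens boundaries contain $v$, it follows that $j\le N(v)<j+m(v)$.

Let $\Sigma$ be the intersection of $\Pi$ with those spheres of these lenses that pass through $v$. Near $v$, $N$ is constant on $\Sigma$. So either $\Sigma$ is finite, or it is a sphere on which $v$ is a local, hence the global, lexicographic minimum. Adding one sphere at a time, we find at most $d$ of them whose intersection with $\Pi$ either has $v$ as its first point, or has at most two points and contains $v$. Thus each $d$-tuple of lenses, with repetitions allowed, provides a bounded number of candidates for $v$. This gives $Y\le CH^d$.

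Suppose that a candidate $v$ is not an observation. A sphere involving an index outside the tuple contains $v$ with probability zero, since this confines that observation to a sphere or a hyperplane. So $m(v)\le2d^2$ almost surely. We bound $\I\{H\ge H_0\}$ by $H/H_0$, sum over $(d+1)$-tuples of lenses whose boundaries meet the ball, and condition on their at most $2d+2$ observations. By Lemma \ref{llt}(i), these candidates contribute at most $C\,\E H^{d+1}/(\sigma_nH_0)$, and Lemma \ref{one}(ii) applies. The first points that are observations contribute at most $Cn\delta^d\le Cn^{-3}$.

Finally, $\Hd$-almost every $v\in\partial\{N\ge j\}$ lies on a single lens boundary, and then $N(v)=j$. Each lens boundary has area $O(\delta^{d-1})$ in the ball. So $Y'\le CH$, and the same conditioning bounds its contribution by $C\,\E H^2/(\sigma_nH_0)$. \QEDB

\textit{Proof of Lemma \ref{lln}}

By \eqref{vc}, $\Psi_n$ vanishes outside $\{|\LD-\lambda|\le z_0/\sqrt n\}$ with probability close to one when $z_0$ is large. This set has volume $O(z_0/\sqrt n)$, so admissibility allows us to truncate. We may thus assume $\Psi\le\I\{|j|\le J\}$ for some integer $J$. By a partition of unity, we may also insert a continuous weight $0\le\chi\le1$ supported in one cylinder.

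Let $\ell_n(w)$ be the segment of the line over $w$ on which $|\LD-\lambda|\le z_0/\sqrt n$, and let $T_n(w)=\delta^{-1}\int_{\ell_n(w)}\chi\Psi_n$. Define $T_n^*(w)$ in the same way with $\Psi_nI_n$. Parametrize the segment by $z=\sqrt n(\LD-\lambda)$. Lemma \ref{llt} gives $\E T_n(w)\le Cz_0$, $\E(T_n-T_n^*)(w)\to0$, and
\begin{equation}\label{mom}
\E T_n(w)\to m(w)P_0(w),\qquad\limsup_n\E\,T_n^*(w)T_n^*(w')\le m(w)m(w')
\end{equation}
for $w\ne w'$. Here $m(w)=(\chi\psi/\partial_e\LD)(x(w))$ and $P_0(w)=\PP(|Z|\le z_0)$, where $Z$ is the Gaussian limit at $x(w)$. By truncation, the first limit holds for every admissible statistic. It also holds with $\chi=1$.

\textit{Step 1. For fixed $w$, the variables $T_n(w)$ are uniformly integrable.} Fix $M,S\ge1$. Call a point $x$ of the line an \textit{entrance} if $N(x)\ge k-J$ and $N(x-s\delta e)<k-J$ for $0<s\le S$. Let $F_n$ be $\delta^{-1}$ times the length of the set of $x\in\ell_n(w)$ for which $(x-\delta e,x]$ contains an entrance. The corresponding indicator is admissible by Lemma \ref{tail}, with $\Pi$ the line.

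In the direction $e$, the field $\zeta=\zeta_{x(w)}$ is a random walk with jumps $\pm1$ at rates $a_\pm$. By Lemma \ref{one}(iv), $a_+-a_-=\partial_e\LD>0$. For the entrance statistic, $\psi$ is $a_+$ times the probability that the reversed walk stays nonpositive up to time $S$. As $S\to\infty$ this tends to $a_+(1-a_-/a_+)=\partial_e\LD$. So $\lim_S\lim_n\E F_n=P_0(w)$.

On the other hand, $F_n\ge1$ if $N<k-J$ within $(S+1)\delta$ of the initial point of $\ell_n(w)$ and $N\ge k-J$ within $\delta$ of its final point. The central limit theorem and Lemma \ref{one}(ii) give $\liminf_n\PP(F_n\ge1)\ge P_0(w)$. Since $\E(F_n-1)_+\le\E F_n-\PP(F_n\ge1)$,
\begin{equation}\label{single}
\lim_{S\to\infty}\limsup_n\E(F_n-1)_+=0.
\end{equation}
Call a point $x$ with $|N(x)-k|\le J$ \textit{late} if $N(x-s\delta e)\ge k-J$ for some $s\in[M,M+S]$. If it is not late, there is an entrance in $(x-M\delta e,x]$. The segment contains at most $F_n+1$ entrances. So $T_n(w)\le O_n+M(F_n+2)$, where $\delta O_n$ is the length of the set of late points. We apply \eqref{mom} to $O_n$ and let $S\to\infty$, using \eqref{single}. This gives
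$$\limsup_n\E(T_n(w)-3M)_+\le C\,\PP\Big(\sup_{s\ge M}\zeta(-se)\ge-2J\Big).$$
The right side tends to $0$ as $M\to\infty$, because the reversed walk has negative drift.

\textit{Step 2. Concentration.} Let $\bar m=\int m\,dw$ and $Y_n=\int\min(T_n^*,M)\,dw$. By \eqref{mom} and Fatou's lemma for bounded functions, $\limsup\E Y_n^2\le\bar m^2$. By Step 1 and dominated convergence, $\limsup_n\E|\int T_n\,dw-Y_n|\to0$ as $M\to\infty$. Expanding $\E(Y_n-\bar m)^2$, we obtain
$$\limsup_n\E\Big|\int T_n\,dw-\bar m\Big|\le\Big(2\bar m\int m(1-P_0)\,dw\Big)^{1/2}.$$
The right side tends to $0$ as $z_0\to\infty$. By \eqref{jac}, $\bar m=\int_\Gamma\chi\psi/|\nabla\LD|\,d\Hd$. \QEDB

\textit{Proof of Theorem \ref{raw}}

Let $\omega_d$ be the volume of $B(0,1)$. The statistic $\Psi=\omega_d^{-1}\Hd(\partial\{j+\zeta\ge0\}\cap B(0,1))$, with $R=2$, is regular, and it is admissible by Lemma \ref{tail}. By Fubini's theorem, $\delta^{-1}\int\Psi_n=\Hd(\partial L_n)$. Summing over $j$ counts each Poisson hyperplane once, so $\psi=\tau$. Lemmas \ref{lln} and \ref{one}(iv) give the first assertion.

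Next let $\omega_d\Psi^R$ count the components of $\{u\in B(0,R):j+\zeta(u)\ge0\}$ that avoid $\partial B(0,R)$ and have their first point in $B(0,1)$. An arrangement of hyperplanes in general position is stable under small perturbations, so $\Psi^R$ is regular. It is admissible by Lemma \ref{tail}, and $\psi^R\uparrow\gamma$ as $R\to\infty$.

Each component counted by $\gamma$ has its own vertex of the arrangement as first point, so $\gamma$ is bounded on $\Gamma$. Since $q_x>0$, with positive probability exactly $d+1$ hyperplanes meet $B(0,2)$ and their half spaces intersect in a simplex inside $B(0,1)$. This simplex is a component, so $\gamma>0$.

Let $B_n$ be the number of components of $L_n$ of diameter at least $(R-1)\delta$. Then
$$0\le\delta^{d-1}\beta_0(L_n)-\delta^{-1}\int\Psi_n^R\le\delta^{d-1}B_n.$$
Each of these components has a projection of length at least $(R-1)\delta/\sqrt d$ on some axis. Hence
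$$\frac{(R-1)\delta}{\sqrt d}B_n\le\sum_{i\le d}\int\beta_0(L_n\cap\{x_i=t\})\,dt=C\delta^{1-d}\sum_{i\le d}\int Y_i(x)\,dx,$$
where $Y_i(x)$ is the count of Lemma \ref{tail} for the ball $B(x,\delta)$ and the $i$th coordinate hyperplane through $x$. With probability close to one, the last integrals can be restricted to $\{|\LD-\lambda|\le z_0/\sqrt n\}$. By Lemma \ref{tail} with $H_0=1$, the restricted integrals have expectation $O(z_0\delta)$. So $\delta^{d-1}B_n=O_P(1)/R$, uniformly in $R\ge2$. We conclude by Lemma \ref{lln}, letting $R\to\infty$. \QEDB

\textit{Proof of Theorem \ref{smooth}}

Fix $R>0$. The statistic $\Psi=|\nabla(\I\{j+\zeta\ge0\}*K_R)(0)|$ is regular. It is at most a constant times the area of $\partial\{j+\zeta\ge0\}$ in $B(0,R)$, so it is admissible. By Lemma \ref{lln},
$$\Per_{R\delta}(L_n)=\delta^{-1}\int\Psi_n\to\Lambda_R:=\int_\Gamma\frac{\psi_R}{|\nabla\LD|}\,d\Hd.$$
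We claim that on $\Gamma$
\begin{equation}\label{psiR}
|\nabla\LD|<\psi_R\le|\nabla\LD|+CR^{-1/2}.
\end{equation}
The sum over $j$ of the vectors in the definition of $\Psi$ is $\nabla(\zeta_x*K_R)(0)$, whose mean is $\nabla\LD(x)$. With positive probability this sum is not parallel to its mean, as one sees from configurations with a single hyperplane. This gives the strict inequality.

For the upper bound, put $\Theta(\phi)=\int_\R|\nabla(\I\{\phi\ge s\}*K)(0)|\,ds$. Then $\psi_R=\E\,\Theta(\zeta_x(R\,\cdot)/R)$. Also $|\Theta(\phi)-\Theta(\phi')|\le C\int_{B(0,1)}|\phi-\phi'|$, and $\Theta(\ip v\cdot)=|v|$. The variable $\zeta_x(Ru)/R$ has mean $\ip{\nabla\LD(x)}u$ and variance at most $\tau(x)|u|/R$. This proves \eqref{psiR}. So $\Lambda_R>\Hd(\Gamma)$, and $\Lambda_R\to\Hd(\Gamma)$ as $R\to\infty$.

Convolution does not increase total variation, and $\|K_h-K_h*K_{h'}\|_1\le Ch'/h$. Therefore
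\begin{equation}\label{comp}
\Per_h(L_n)\le\Per_{h'}(L_n)+C(h'/h)\,\Hd(\partial L_n),
\end{equation}
and $\Hd(\partial L_n)=O_P(1)$ by Theorem \ref{raw}.

Suppose $h_n/\delta\to\infty$. Take $h=h_n$ and $h'=R\delta$ in \eqref{comp}, and let $R\to\infty$. This gives $\Per_{h_n}(L_n)\le\Hd(\Gamma)+o_P(1)$. The reverse bound follows from the lower semicontinuity of total variation, since $\I_{L_n}*K_{h_n}\to\I_L$ in $L^1$, in probability.

Otherwise $h_n/\delta\to R<\infty$ along a subsequence. If $R>0$, then $\|K_{h_n}-K_{R\delta}\|_1\to0$, so $\Per_{h_n}(L_n)\to\Lambda_R$. If $R=0$, then \eqref{comp} with $h=\delta$ and $h'=h_n$ gives $\Per_{h_n}(L_n)\ge\Lambda_1-o_P(1)$. In both cases the estimator is not consistent. \QEDB

\end{document}
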